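# Invariant Matching under Arbitrary Interventions on the Response: Minimax Rates with an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mechanism of a response changes across environments, a predictor fitted on training data has to be corrected using unlabeled test data. Du and Xiang showed that this is possible in linear structural causal models through an invariant matching property. Their main theorem keeps the noise variance of the response fixed, and their error bound assumes that a valid matching has already been found among exponentially many candidates. We remove both restrictions and determine the minimax excess loss under arbitrary interventions on the response with an unknown graph. With $d$ predictors, $n$ labeled samples from $L$ environments of heterogeneity $\kappa$, and $m$ unlabeled test samples, it is of order
$$\frac dn+\frac dm+\exp\Big\{-\Theta\Big(\frac{(n\kappa^2)^2}{n\kappa^2+dL}\Big)\Big\}.$$
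An algorithm using $O((n+m)d^2)$ operations attains this rate. We prove the analogous result for continuous environments. Heterogeneity enters only through the exponential term because a single training environment already narrows the optimal test predictor down to two candidates. No faithfulness or genericity assumption is needed.

## 1. Introduction

Can a response $Y$ be predicted in a new environment when its own mechanism has changed and no new labels are available? Most causal approaches to distribution shift exclude this case. They look for predictors given which $Y$ has the same conditional law in every environment [2], [3], and an intervention on $Y$ generally destroys all such sets.

Du and Xiang [1] observed that the change is still recorded by the descendants of $Y$. Their main theorem [1, Theorem 1] concerns linear structural causal models (SCMs) in which the coefficients of $Y$ vary. It writes the best linear predictor as an invariant combination of $X$ and one label-free regression, a relation they call the *invariant matching property* (IMP). Given a valid matching, [1, Theorem 3] bounds the generalization error. Three gaps remain.

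1. The main theorem fails if the noise variance of $Y$ changes. The fallback in [1] then matches the prediction from the parents of $Y$ alone.
2. The matching is found by a search over $d(2\cdot3^{d-1}-2^d)$ tuples. Both the cost and the consistency of this search are left open.
3. The error bound is asymptotic for a fixed model. It does not say how different the training environments must be, and there is no lower bound.

We close these gaps for the model in which $Y$ is intervened arbitrarily. The answer to the third is a threshold. Transfer is uniformly possible exactly when $n\kappa^2\gg\sqrt{dL}$. A logarithmic factor above this threshold, the minimax rate no longer depends on $\kappa$. For twice differentiable continuous environments and fixed $d$, the threshold is $\kappa\asymp n^{-4/9}$ and the rate above it is $n^{-1}+m^{-4/5}$. Thus transfer can succeed when the variation of the training coefficients is below their estimation rate $n^{-2/5}$.

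### A. Further Related Work

The Lasso version of the IMP [4] uses $d(2^{d-1}-1)$ features and leaves changing variances for future work. Necessary conditions for the IMP are used for causal discovery in [5], and [6] develops a classification analogue with finite-sample bounds. Chen and Bühlmann [7] analyze domain adaptation in linear SCMs, mainly under shifts. Other recent approaches use a given graph [8] or some test labels [9]. In [10], changes in the response mechanism are used to identify causal effects. We know of no earlier minimax result for the present problem.

Several of our ingredients have precedents. Our matching identity is an instance of inner-product invariance [11], and predictors of the resulting form $\eta^\top x+a^\top\Sigma^{-1}x$ appear in [12]. There the parameters are identified from environments whose means span $\mathbb R^d$. That an intervention changes only some columns of a precision matrix is used in [13]. Our median step follows the weighted median for invalid instruments [14] and the geometric median of [15]. The rate $n^{-2s/(4s+1)}$, quadratic test statistics and random-sign priors come from nonparametric testing [16].

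### B. Contribution and Structure

After formulating the problem (Section 2), we make three contributions. (I) An elementary normalization of the IMP extends it to every intervention on $Y$ (Sections 3 and 4). (II) A polynomial-time algorithm replaces the exhaustive search (Section 5). (III) Our main result, Theorem 3, gives upper and lower bounds on the minimax excess loss for discrete and continuous environments (Section 6). Proofs are in the appendices.

## 2. Background and Problem Formulation

In environment $e$, the response $Y\in\mathbb R$ and the predictors $X\in\mathbb R^d$ follow
$$\mathcal M^e:\qquad X=\gamma^eY+B^eX+\varepsilon_X^e,\qquad Y=F^e(X_{PA(Y)},\varepsilon_Y^e).$$
The noises are independent. All environments share an unknown acyclic graph, although a coefficient may vanish in some of them. Let $D$ index the descendants of $Y$ and $N$ the other predictors. The noises indexed by $D$ have mean zero.

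We write $\mathcal M^{e,Y}$ for the submodel in which only $Y$ is intervened, so that $\gamma$, $B$ and the law of $\varepsilon_X$ are fixed. The function $F^e$ and the law of $\varepsilon^e_Y$ are unrestricted. The model of [1, Theorem 1] is the case of linear $F^e$ and fixed noise. In $\mathcal M^{e,Y}$, the total effect of $Y$ on $X$ is $g=(I-B)^{-1}\gamma$, and $g_N=0$.

Put $Z=(Y,X)$, with coordinates $0,\dots,d$ and coordinate vectors $\iota_k$, and define
$$\Gamma_e=\mathsf E_e[ZZ^\top],\qquad \Sigma_e=\mathsf E_e[XX^\top],\qquad\theta_e=\Sigma_e^{-1}\mathsf E_e[XY].$$
We assume that $\Gamma_e$ is finite and positive definite. The projection on the linear span of $X_S$ is denoted by $\mathsf E_{l,e}[\,\cdot\,|X_S]$. Moments are uncentered, so intercepts and shifts of $Y$ are covered by including a constant predictor. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

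Fix $M\ge1$ and $s>0$. Throughout, $c$ and $C$ denote positive constants that depend only on $M$ and $s$. We consider two settings.

1. *Discrete environments:* the training environments are indexed by $\mathcal U=\{1,\dots,L\}$, and there is one test environment.
2. *Continuous environments:* the training environments are indexed by $\mathcal U=[0,1]$, and the test environments by a second copy of $[0,1]$.

Let $\mu$ be the uniform probability measure on the index set. Indices are drawn from a $\mu$-density with values in $[1/M,M]$. We observe $n$ i.i.d. training pairs $(U_i,Z_i)$ and, independently, $m$ i.i.d. unlabeled test pairs $(U_i^\tau,X_i^\tau)$. The *excess loss* of a predictor $f$ is
$$\mathcal R(f)=\mathsf E_{\rm test}(Y-f(U^\tau,X))^2-\sigma^2,\qquad \sigma^2=\mathsf E_{\rm test}(Y-\theta_{U^\tau}^\top X)^2 .$$
In Gaussian models, $\sigma^2$ is the Bayes risk.

**Assumption 1.** In every environment, the eigenvalues of $\Gamma_e$ lie in $[1/M,M]$, and $\mathsf E_e\exp\{(z^\top Z)^2/M^2\}\le2$ for all unit vectors $z$. In the continuous setting, on each copy of $[0,1]$, the map $u\mapsto\Gamma_u$ has $s_0=\lceil s\rceil-1$ derivatives and $\|\partial^{s_0}\Gamma_u-\partial^{s_0}\Gamma_{u'}\|\le M|u-u'|^{s-s_0}$.

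**Assumption 2.** $|g|\ge1/M$.

Assumption 2 quantifies the requirement in [1] that $Y$ has a child. Individual edges may be arbitrarily weak.

To measure how much the training environments differ, put $\Gamma_\circ=\int_{\mathcal U}\Gamma_u\,d\mu$ and
$$h(r)^2=\int_{\mathcal U}|(\Gamma_u-\Gamma_\circ)r|^2\,d\mu(u),\qquad \kappa_*=h(\iota_0).$$
The *heterogeneity* $\kappa_*$ is the standard deviation of the vector $\mathsf E_u[YZ]$ across training environments. For $0<\kappa\le1$, we study
$$\mathcal R^*=\inf_{\hat f}\ \sup\ \mathsf E\,\mathcal R(\hat f).$$
The infimum is over all estimators. The supremum is over all models $\mathcal M^{e,Y}$, with any graph, that satisfy Assumptions 1 and 2 and $\kappa_*\ge\kappa$. The test intervention may be much stronger than the training interventions, and it may change coefficients that never changed in training.

## 3. Normalized Invariant Matching Property

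### A. Motivating Examples

**Example 1.** Take the toy model of [1] with a changing noise variance:
$$Y=a^eX_1+X_2+\sigma_e\varepsilon_Y,\qquad X_3=Y+X_1+\varepsilon_3,$$
where $X_1,X_2,\varepsilon_Y,\varepsilon_3$ are independent standard normal variables. Then
$$\mathsf E_e[Y|X]=X_3-X_1-\frac{X_3-\mathsf E_e[X_3|X_1,X_2]}{1+\sigma_e^2}.$$
The coefficient of $\mathsf E_e[X_3|X_1,X_2]$ varies, so the IMP fails. However, the denominator is the variance of the numerator, and it can be estimated without labels. This predictor has error $\sigma_e^2/(1+\sigma_e^2)<1$, whereas prediction from the parents has error $\sigma_e^2$.

**Example 2.** Let $X_1\sim\mathcal N(0,2)$, $\varepsilon_Y\sim\mathcal N(0,1/2)$, $\varepsilon_2\sim\mathcal N(0,1)$, and
$$Y=\pm X_1/2+\varepsilon_Y,\qquad X_2=Y+\varepsilon_2,$$
with the plus sign in training and the minus sign at test time. The *mirror model* exchanges the roles of $X_1$ and $X_2$. The two models have the same training law of $Z$ and the same test law of $X$. Their optimal test predictors are $\pm(X_2-X_1)/3$, each with second moment $2/3$. Hence the two excess losses of any predictor sum to at least $4/3$.

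### B. Normalized Matching

**Definition 1.** For $k\in S\subseteq\{1,\dots,d\}$, the *normalized module* is
$$V^e_{k,S}=\frac{X_k-\mathsf E_{l,e}[X_k|X_{S\setminus k}]}{\mathsf E_e\big(X_k-\mathsf E_{l,e}[X_k|X_{S\setminus k}]\big)^2}.$$
The pair $(k,S)$ satisfies the *normalized IMP* if $\mathsf E_{l,e}[Y|X_S]=\lambda V^e_{k,S}+\eta^\top X$ in every environment, with $\lambda$ and $\eta$ independent of $e$.

When the denominator is invariant, this is the IMP of [1] for the tuple $(k,S\setminus k,S)$.

## 4. Characterization of Normalized Matching Properties

### A. Interventions on the Response

**Theorem 1.** In model $\mathcal M^{e,Y}$, for each $k\in D$, the $k$th column $(-w_k,q_k)\in\mathbb R\times\mathbb R^d$ of $\Gamma_e^{-1}$ does not depend on $e$. With $S=\{1,\dots,d\}$,
$$w_k\,\mathsf E_{l,e}[Y|X]=q_k^\top X-V^e_{k,S}.$$
If $\gamma\ne0$, then $\sum_{k\in D}w_kg_k>0$. In particular, some pair $(k,S)$ satisfies the normalized IMP.

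### B. Interventions on both Predictors and Response

Let $S^*$ be obtained from $\{1,\dots,d\}$ by deleting the intervened children of $Y$ and their descendants. The predictors in [1, Theorem 2] use subsets of $S^*$.

**Theorem 2.** In model $\mathcal M^e$, suppose that $X_k$ is not intervened, with $\gamma_k\neq0$ and noise variance $\sigma_k^2$. Let $S$ consist of $k$ and all predictors that are not descendants of $X_k$. Then, whatever the other interventions are,
$$\gamma_k\,\mathsf E_{l,e}[Y|X_S]=X_k-B_{k\cdot}X-\sigma_k^2V^e_{k,S}.$$
If $k$ is the last child of $Y$ in $S^*$ in a topological order, then $\mathsf E_{l,e}[Y|X_S]$ has no larger error than $\mathsf E_{l,e}[Y|X_{S^*}]$.

## 5. Algorithms

We return to $\mathcal M^{e,Y}$ and fix a test environment $\tau$. Let $\bar\Gamma,\bar\Sigma,\bar\theta$ belong to the pooled training law, and put
$$K=\bar\Gamma^{-1},\quad w=-K_{X0},\quad H=\Sigma_\tau-\bar\Sigma,\quad\Delta=\bar\Sigma^{-1}H\Sigma_\tau^{-1},\quad\phi=\theta_\tau-\bar\theta .$$
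We want to estimate the correction $\phi$. Appendix A shows that, for some vector $\delta$,
$$H=g\delta^\top+\delta g^\top,\qquad \Delta\iota_k=w_k\phi\ \ (k\in D),\qquad w^\top g=g^\top K_{XX}g. \tag{1}$$

By the second identity, each predictor with $w_k\ne0$ proposes a correction $\Delta\iota_k/w_k$, and the descendants propose the right one. Since $g_N=0$, even a rough estimate of $g$ gives weights under which the descendants form a majority. By the first identity, a nonzero $H$ determines the direction of $g$ up to two choices. The differences among training environments are used only to make this choice.

### A. Discrete Environments

Split the training sample into three parts of size $\lfloor n/3\rfloor$. For $j=2,3$, let $\hat\Gamma^{(j)}_u$ be the empirical second-moment matrix of environment $u$ in part $j$, or zero if there are no such samples. Let $\hat\Gamma^{(j)}_\circ$ be its $\mu$-average. We estimate $h(r)^2$ by
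$$T(r)=\int r^\top(\hat\Gamma^{(2)}_u-\hat\Gamma^{(2)}_\circ)(\hat\Gamma^{(3)}_u-\hat\Gamma^{(3)}_\circ)\,r\;d\mu(u).$$

**Algorithm 1.**

1. *Moments.* Let $\hat\Gamma$ be the empirical second-moment matrix of part 1, and $\hat\Sigma_\tau$ that of the test sample. Clip the eigenvalues of both to $[1/M,M]$. From $\hat\Gamma$ compute the plug-in estimates $\hat\Sigma,\hat\theta,\hat K,\hat w$ of $\bar\Sigma,\bar\theta,K,w$. Put $\hat H=\hat\Sigma_\tau-\hat\Sigma$. If $\hat H=0$, take both candidates to be $\hat\theta$ and return it.

2. *Two directions.* Let $z_+,z_-$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $\hat H$, and let $\lambda_\pm=\max\{\lambda_{\max}(\pm\hat H),0\}$. Put
$$\hat H_2=\lambda_+z_+z_+^\top-\lambda_-z_-z_-^\top,\qquad v,\,v'=\frac{\sqrt{\lambda_+}\,z_+\pm\sqrt{\lambda_-}\,z_-}{\sqrt{\lambda_++\lambda_-}} .$$

3. *Two candidates.* Put $\hat\Delta=\hat\Sigma^{-1}\hat H_2\hat\Sigma_\tau^{-1}$ and $\nu_k=|v_k\hat w_k|$. For $\nu_k>0$, put $\hat\phi_k=\hat\Delta\iota_k/\hat w_k$. Among these vectors choose $\hat\phi$ to minimize $\sum_k\nu_k|\hat\phi_k-\hat\phi|$, with $\hat\phi=0$ if there are none. Project $\hat\phi$ on the centered ball of radius $M^4\|\hat H\|$ and add $\hat\theta$. Call the result $\hat\theta(v)$, and define $\hat\theta(v')$ likewise.

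4. *One test.* Put
$$r(v)=\hat K(0,v),\qquad t(v)=\frac{\hat w^\top v}{v^\top\hat K_{XX}v},\qquad\ell(v)=(1,t(v)v).$$
Exchange $v$ and $v'$ if necessary so that $|r(v)^\top\ell(v')|\ge|r(v')^\top\ell(v)|$. Return $\hat\theta(v)$ if $T(r(v))\le b\,T(\iota_0)$, and $\hat\theta(v')$ otherwise.

We identify the output with the linear predictor it defines. The constant $b$ depends only on $M$ and is fixed in Lemma 5, so $\kappa$ need not be known. For $d\le n$ the cost is $O((n+m)d^2)$ operations, counting an eigendecomposition as $O(d^3)$.

### B. Continuous Environments

Define the effective number of environments by $L=\lceil\kappa^{-1/s}\rceil$. Obtain $\hat\Gamma_u^{(j)}$ by entrywise least-squares regression of $Z_iZ_i^\top$ on piecewise polynomials of degree at most $s_0$ in $U_i$. Use $AL$ equal intervals, where the integer $A$ depends only on $M$ and $s$.

Estimate the test second moments in the same way, using $J_m=\lceil(m/d)^{1/(2s+1)}\rceil$ intervals. To predict at a test index $\tau$, run Algorithm 1 with the fitted value at $\tau$ in place of the empirical test matrix.

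## 6. Minimax Generalization Error

Let $a_m=d/m$ in the discrete setting and $a_m=(d/m)^{2s/(2s+1)}$ in the continuous setting. Put
$$\Lambda=\frac{(n\kappa^2)^2}{n\kappa^2+dL}.$$

**Theorem 3.** Let $M$ exceed a constant depending only on $s$. Suppose that $3\le d\le m$ and $L(d+\log^2n)\le n$, with $L\ge2$ in the discrete setting. Then
$$c\Big(\frac dn+a_m+e^{-C\Lambda}\Big)\ \le\ \mathcal R^*\ \le\ C\Big(\frac dn+a_m+e^{-c\Lambda}\Big).$$
Algorithm 1 attains the upper bound. The lower bound holds already for linear Gaussian models in which only the coefficients of $Y$ change.

The following is immediate.

**Corollary 1.** Under these conditions, let $d/n\to0$ and $d/m\to0$.

1. $\mathcal R^*\to0$ if and only if $n\kappa^2/\sqrt{dL}\to\infty$. For continuous environments, this means $\kappa\gg(d/n^2)^{s/(4s+1)}$.
2. If $n\kappa^2\ge C(\sqrt{dL\log n}+\log n)$, then $\mathcal R^*\asymp d/n+a_m$.

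**Remark 1.** Fix $d$ and $\kappa$, and let $s=2$. Given a valid tuple and the best bandwidth, [1, Theorem 3] bounds the empirical test loss by
$$\sigma^2+O_p\big((\log n/n)^{2/5}\big)+O_p\big((\log m/m)^{2/5}\big).$$
If each half of the test sample is predicted using the other half, Theorem 3 and Chebyshev's inequality give $\sigma^2+O_p(n^{-1})+O_p(m^{-1/2})$, with no tuple supplied. The $m^{-1/2}$ fluctuation is shared by the oracle predictor. Even the square of the training term in [1] is larger than $n^{-1}$. In this fixed regime, bounded fourth moments can replace our sub-Gaussian condition (Remark 2).

The next result needs no heterogeneity. By Example 2, its two candidates cannot be reduced to one.

**Proposition 1.** Consider $\mathcal M^{e,Y}$ under Assumptions 1 and 2 in the discrete setting, with any $L\ge1$ and $3\le d\le\min(n,m)$. Then
$$\mathsf E\min\{\mathcal R(\hat\theta(v)),\mathcal R(\hat\theta(v'))\}\le C(d/n+d/m).$$

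When predictors are also intervened, the fast rate persists if a valid pair is supplied, as it is in [1, Theorem 3]. Some additional information of this kind is necessary.

**Proposition 2.** Consider model $\mathcal M^e$.

1. Suppose that Assumption 1 holds, $d\le\min(n,m)$, and a pair $(k,S)$ from Theorem 2 with $|\gamma_k|\ge1/M$ is given. Then a plug-in estimator has expected test loss within $C(d/n+a_m)$ of that of $\mathsf E_{l,e}[Y|X_S]$.
2. There are two Gaussian models with the same law of the observed data such that every estimator has expected excess loss at least $2/3$ in one of them. In both, $\kappa_*>0$, the only child of $Y$ is not intervened, and no variable is intervened for the first time at test time.

## 7. Discussion

The estimators in [1] learn real-valued matching parameters from differences among training environments. Theorem 3 shows that, when only the response is intervened, those differences are needed for just one binary decision. Pooled training data and unlabeled test data supply the rest.

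Our constants are not optimized, and the two constants in the exponent of Theorem 3 differ. As in [1], the benchmark outside Gaussian models is the best linear predictor. It remains to find the rate for reaching the nonlinear Bayes risk, and to determine which interventions on predictors can be tolerated without knowing the graph.

## Appendix A. Proofs of Theorems 1 and 2

The module $V^e_{k,S}$ is the unique element of the span of $X_S$ whose inner product with $X_j$ is $\mathbf 1\{j=k\}$ for all $j\in S$. Any random variable with these inner products therefore projects to $V^e_{k,S}$.

**Proof of Theorem 1 and of (1).** Solving the equations of the descendants gives
$$X_D=g_DY+B'X_N+\zeta,\qquad\zeta=(I-B_{DD})^{-1}\varepsilon_D,$$
with an invariant matrix $B'$. The vector $\zeta$ is orthogonal to $(Y,X_N)$. Its second-moment matrix $\Omega$ is invariant and positive definite.

For $k\in D$, write $(\Omega^{-1}\zeta)_k=q_k^\top X-w_kY$, which defines invariant coefficients. Taking inner products with $Z$ gives
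$$\Gamma_e(-w_k,q_k)=\iota_k. \tag{2}$$
This proves the claim about the column. Projecting $q_k^\top X-w_kY$ on the span of $X$ gives the matching identity.

Equation (2) is linear in $\Gamma_e$, so it also holds for every average $\Gamma$ of these matrices. Its last $d$ rows read
$$w_k\theta=q_k-\Sigma^{-1}\iota_k, \tag{3}$$
where $\Sigma$ and $\theta$ belong to $\Gamma$. Since $\Delta=\bar\Sigma^{-1}-\Sigma_\tau^{-1}$, subtracting (3) for $\bar\Gamma$ from (3) for $\Gamma_\tau$ gives $\Delta\iota_k=w_k\phi$.

Put $\tilde g=(1,g)$. As a linear function of $Z$, the vector $\zeta$ vanishes at $\tilde g$. Hence $(K\tilde g)_k=0$ for $k\in D$. Since $g_N=0$, we get $(0,g)^\top K\tilde g=0$, that is, $w^\top g=g^\top K_{XX}g$. This is positive when $\gamma\ne0$.

Finally, $X-gY=(I-B)^{-1}\varepsilon_X$ has an invariant law. So the difference of any two averages $\Gamma,\Gamma'$ vanishes as a quadratic form on $\tilde g^\perp$. Being symmetric, it has the form
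$$\Gamma'-\Gamma=\tilde g\tilde\delta^\top+\tilde\delta\tilde g^\top. \tag{4}$$
The $X$-block of (4) gives the first identity in (1). ∎

**Proof of Theorem 2.** The variable $\varepsilon_k/\sigma_k^2=(X_k-B_{k\cdot}X-\gamma_kY)/\sigma_k^2$ is a linear function of $(Y,X_S)$. It is orthogonal to $Y$ and $X_{S\setminus k}$, and its inner product with $X_k$ is one. Projecting it on the span of $X_S$ gives the identity.

For the comparison, let $Q$ be the set of descendants of $X_k$ in $S^*$. The parents of a node in $Q$ lie in $S^*$ and, by the choice of $k$, do not include $Y$. Hence $X_{S^*}$ and $(X_{S^*\setminus Q},\varepsilon_Q)$ have the same span. The noises $\varepsilon_Q$ are orthogonal to $(Y,X_{S^*\setminus Q})$. Therefore $\mathsf E_{l,e}[Y|X_{S^*}]=\mathsf E_{l,e}[Y|X_{S^*\setminus Q}]$, and $S^*\setminus Q\subseteq S$. ∎

## Appendix B. Deterministic Lemmas for Theorem 3

Put $\epsilon=\|\hat\Gamma-\bar\Gamma\|+\|\hat\Sigma_\tau-\Sigma_\tau\|$. The eigenvalue bounds give
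$$\|\hat H-H\|\le\epsilon,\qquad|\hat w-w|\le\|\hat K-K\|\le M^2\epsilon,\qquad|\hat\theta-\bar\theta|\le C\epsilon,$$
as well as $|w|,|\hat w|,\|H\|\le M$ and $\epsilon\le2M$.

By (1), $w^\top g\ge|g|^2/M$ and $\Delta g=(w^\top g)\phi$. With $\bar g=g/|g|$, it follows that
$$|g|\le M^2,\qquad w^\top\bar g\ge M^{-2},\qquad|\phi|\le M^4\|H\|. \tag{5}$$
Because of the projection in Step 3, both candidates always satisfy
$$|\hat\theta(v)-\theta_\tau|\le C(\epsilon+\|H\|)\le C. \tag{6}$$

Let $\Pi$ be the projection on $g^\perp$, and write $\angle v=|\Pi v|$ for a unit vector $v$. For one choice of sign, $|v\mp\bar g|\le\sqrt2\,\angle v$.

**Lemma 2.** The seminorm $h$ satisfies $h(K(0,g))=0$ and, for all $r$,
$$c\,(\tilde g^\top r)^2\kappa_*\le|r|\,h(r)\le C|r|^2\kappa_*.$$

*Proof.* By (2), $\Gamma_uK(0,g)=(0,g)$ for all $u$, which gives the first claim.

Let $E=\Gamma_u-\Gamma_\circ$, written as in (4). Direct expansion gives
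$$(\tilde g^\top r)^2\tilde\delta=(\tilde g^\top r)Er-\tfrac12(r^\top Er)\tilde g.$$
Since $\|E\|\le2|\tilde g||\tilde\delta|$, we obtain $(\tilde g^\top r)^2\|E\|\le3|\tilde g|^2|r||Er|$. Using $|E\iota_0|\le\|E\|$ and taking $L^2(\mu)$ norms gives the lower bound. The case $r=\iota_0$ shows that $\|E\|\le C|E\iota_0|$, which gives the upper bound. ∎

**Lemma 3.** We have $\|\hat H_2-H\|\le2\epsilon$. If $\|H\|>\epsilon$, then
$$\min(\angle v,\angle v')^2\le\frac{4\epsilon}{\|H\|-\epsilon}.$$

*Proof.* By (1), $\Pi H\Pi=0$, so $|x^\top\hat Hx|\le\epsilon|x|^2$ on a hyperplane. By the Courant–Fischer theorem, the second largest eigenvalue of $\hat H$ is at most $\epsilon$ and the second smallest is at least $-\epsilon$. Thus every eigenvalue discarded in forming $\hat H_2$ lies in $[-\epsilon,\epsilon]$. This proves the first claim.

Next, $\hat H_2=\frac12(\lambda_++\lambda_-)(vv'^\top+v'v^\top)$, and $\|xy^\top+yx^\top\|\ge|x||y|$ for all vectors $x,y$. Since $\lambda_++\lambda_-\ge\|\hat H\|$,
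$$2\epsilon\ge\|\Pi\hat H_2\Pi\|\ge\tfrac12(\|H\|-\epsilon)\,\angle v\,\angle v'.\qquad∎$$

The next lemma turns a direction of constant accuracy into a predictor of accuracy $O(\epsilon)$.

**Lemma 4.** Let $\rho_0=1/(10M^4)$. If $\epsilon\le\rho_0$ and $\angle v\le\rho_0$, then $|\hat\theta(v)-\theta_\tau|\le C\epsilon$. The same holds for $v'$.

*Proof.* Let $\nu_D$ and $\nu_N$ be the total weights of $D$ and $N$. Since $g_N=0$, we have $\nu_N\le|v_N||\hat w|\le M\rho_0$. By (5),
$$\nu_D+\nu_N\ge|v^\top\hat w|\ge M^{-2}-M^2\rho_0-\sqrt2M\rho_0.$$
Hence $\nu_D-\nu_N\ge1/(2M^2)$.

By Lemma 3, $\|\hat\Delta-\Delta\|\le C\epsilon$. This matrix has rank at most four, so its Frobenius norm is also at most $C\epsilon$. By (1) and the Cauchy–Schwarz inequality, summing over indices of positive weight,
$$E_D:=\sum_{k\in D}\nu_k|\hat\phi_k-\phi|\le\|\hat\Delta-\Delta\|_F+|\hat w-w||\phi|\le C\epsilon.$$

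Let $\Psi(x)=\sum_k\nu_k|\hat\phi_k-x|$. Some $j\in D$ of positive weight has $|\hat\phi_j-\phi|\le E_D/\nu_D$. Therefore $\Psi(\hat\phi)\le\Psi(\hat\phi_j)\le\Psi(\phi)+2E_D$. The triangle inequality also gives
$$\Psi(\hat\phi)\ge\Psi(\phi)+(\nu_D-\nu_N)|\hat\phi-\phi|-2E_D.$$
Thus $|\hat\phi-\phi|\le8M^2E_D$. The final projection is nonexpansive, and by (5) it moves $\phi$ by at most $M^4\epsilon$. ∎

**Lemma 5.** There are $b\in(0,1]$ and $\rho\in(0,\rho_0]$, depending only on $M$, such that the following holds when $\epsilon\le\rho$ and $v,v'$ are ordered as in Step 4.

1. If $\angle v\le\rho$, then $h(r(v))^2\le b\kappa_*^2/4$.
2. If $\angle v'\le\rho$ and $\angle v>\rho_0$, then $h(r(v))^2\ge4b\kappa_*^2$.

*Proof.* We start with the second claim. The formula for $\ell$ is even in its argument, and it is Lipschitz in that unit vector and in $\hat K$. By (1), its value at $\bar g$ and $K$ is $\tilde g$. Hence $|\ell(v')-\tilde g|\le C\rho$.

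On the other hand, $|\ell(v)-\tilde g|$ is at least the distance from $g$ to the line spanned by $v$, which is $|g|\angle v\ge\rho_0/M$. So for small $\rho$, the vector $x=\ell(v)-\ell(v')$ satisfies $|x|\ge\rho_0/(2M)$.

By construction, $r(v)^\top\ell(v)=r(v')^\top\ell(v')=0$ and $\hat Kx=t(v)r(v)-t(v')r(v')$. Since $|t|\le M^2$, the ordering gives
$$\frac{|x|^2}M\le x^\top\hat Kx=-t(v)\,r(v)^\top\ell(v')-t(v')\,r(v')^\top\ell(v)\le2M^2|r(v)^\top\ell(v')|.$$
Consequently $|r(v)^\top\tilde g|\ge\rho_0^2/(16M^5)$ for all small $\rho$. As $|r(v)|\le M$, Lemma 2 gives the second claim with a constant $b$ that does not depend on $\rho$.

For the first claim, $r(v)$ is within $C\rho$ of $\pm K(0,\bar g)$. Lemma 2 gives $h(r(v))\le C\rho\kappa_*$, and it suffices to decrease $\rho$. ∎

## Appendix C. Proofs of the Upper Bound and of Propositions 1 and 2

We use Bernstein's inequality [17, Theorem 2.8.1]. For independent centered variables $\xi_i$ with sub-exponential norms at most $k_i$, it states that
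$$\Pr\Big(\Big|\sum_i\xi_i\Big|>x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\sum_ik_i^2},\frac x{\max_ik_i}\Big)\Big\}.$$
Under Assumption 1, $y^\top(ZZ^\top-\Gamma_e)z$ has sub-exponential norm at most $C|y||z|$.

### A. Least Squares on Cells

Consider a sample of size $n'$ and a partition of the index set into $J$ cells of equal measure. In the discrete setting, cells are points and polynomials are constants.

For a cell $I$, let $P_I$ be the vector of Legendre polynomials of degree at most $s_0$, orthonormal for $J\mu|_I$ and zero outside $I$. Then $|P_I|\le C$. Put
$$G_I=\frac J{n'}\sum_iP_I(U_i)P_I(U_i)^\top.$$
Call $I$ *regular* if the eigenvalues of $G_I$ lie in $[1/(2M),2M]$. Those of $\mathsf EG_I$ lie in $[1/M,M]$. Each entry of $G_I$ averages variables whose size and variance are at most $CJ$. By Bernstein's inequality for bounded variables, $I$ is irregular with probability at most $Ce^{-cn'/J}$.

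Now condition on the indices. On a regular cell, the least-squares fit is
$$\sum_i\pi_i(u)Z_iZ_i^\top,\qquad\pi_i(u)=\frac J{n'}P_I(u)^\top G_I^{-1}P_I(U_i).$$
At most $2Mn'/J$ weights are nonzero, and each has size at most $CJ/n'$. The weights reproduce polynomials of degree at most $s_0$. By Taylor's theorem, the bias is therefore at most $CJ^{-s}$ in operator norm. It is zero in the discrete setting.

Let $\Xi_u=\sum_i\pi_i(u)(Z_iZ_i^\top-\Gamma_{U_i})$ be the stochastic error. Bernstein's inequality and a $1/4$-net of the unit sphere give
$$\Pr(\|\Xi_u\|>x)\le2\cdot9^{d+1}\exp\{-c(n'/J)\min(x^2,x)\}. \tag{7}$$

Suppose that all cells are regular. For a fixed $r$ with $|r|\le M$ and a fixed bounded $f:\mathcal U\to\mathbb R^{d+1}$, we also have
$$\Pr(|\langle f,\Xi r\rangle|>x)\le2\exp\Big\{-cn'\min\Big(\frac{x^2}{\|f\|_2^2},\frac x{\|f\|_\infty}\Big)\Big\}, \tag{8}$$
where the inner product is that of $L^2(\mu)$. Indeed,
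$$\langle f,\Xi r\rangle=\sum_iy_i^\top(Z_iZ_i^\top-\Gamma_{U_i})r,\qquad y_i=\int\pi_if\,d\mu.$$
For $U_i\in I$ we have $|y_i|\le C(J/n')\int_I|f|\,d\mu$. Hence $\max_i|y_i|\le C\|f\|_\infty/n'$ and $\sum_i|y_i|^2\le C\|f\|_2^2/n'$, and Bernstein's inequality applies.

If $dJ\le Cn'$, integrating (7) gives $\mathsf E\|\Xi_u\|^2\le CdJ/n'$. By Weyl's inequality, clipping at most doubles the operator-norm error. On an irregular cell the clipped error is at most $M$.

Apply these facts to the test sample, with $J=J_m$ or $J=1$, and to part 1 viewed as a sample from the single pooled law. For every test index, we obtain
$$\mathsf E\epsilon^2\le C(d/n+a_m). \tag{9}$$

### B. The Test Statistic

**Lemma 6.** Under the conditions of Theorem 3, if $A$ is a sufficiently large constant, then for each fixed $r$ with $|r|\le M$,
$$\Pr\big(|T(r)-h(r)^2|>b\kappa_*^2/4\big)\le C(n^{-1}+e^{-c\Lambda}).$$

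*Proof.* Here $J=L$ or $J=AL$, and $n/L\ge d+\log^2n$. So all cells of parts 2 and 3 are regular except with probability $C/n$. Condition on such indices.

Let $\mathcal Cf=f-\int f\,d\mu$, which is an orthogonal projection in $L^2(\mu)$. Write
$$\mathcal C\hat\Gamma^{(j)}r=f_j+\mathcal C\xi_j,\qquad\xi_j=\Xi^{(j)}r,$$
where $f_j$ is the conditional mean. Then
$$T(r)=\langle f_2,f_3\rangle+\langle f_3,\xi_2\rangle+\langle f_2+\mathcal C\xi_2,\xi_3\rangle. \tag{10}$$

*Bias.* We have $\|f_j-\mathcal C\Gamma r\|_\infty\le CA^{-s}\kappa_*$, with $C$ independent of $A$. Lemma 2 gives $h(r)\le C\kappa_*$. We may thus fix $A$ so that $|\langle f_2,f_3\rangle-h(r)^2|\le b\kappa_*^2/12$. Moreover, $\|f_j\|_2\le C\kappa_*$ and $\|f_j\|_\infty\le C$.

*Size of $\xi_2$.* A polynomial on a cell is bounded by a constant times its largest value at $s_0+1$ equally spaced interior nodes. Apply (7) at all these nodes, with $x$ a large constant. This shows that $\|\xi_2\|_\infty\le C_0$ for a constant $C_0$, except with probability $CJe^{-n/L}\le C/n$.

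Put $\varrho^2=\kappa_*^2+dL/n$. Let $\mathcal K$ be the set of $\mathbb R^{d+1}$-valued piecewise polynomials $f$ of degree at most $s_0$ with $\|f\|_2\le\varrho$ and $\|f\|_\infty\le1$. It is the unit ball of a normed space of dimension $q\le CdL\le Cn\varrho^2$. So it has a $1/2$-net of size at most $5^q$ in that norm.

Apply (8) on this net, with $x$ a large multiple of $\varrho^2$. Except with probability $2e^{-n\varrho^2}\le2e^{-\Lambda}$, we get $\sup_{f\in\mathcal K}\langle f,\xi_2\rangle\le C\varrho^2$. If $\|\xi_2\|_2\ge C_0\varrho$, then $\varrho\xi_2/\|\xi_2\|_2$ belongs to $\mathcal K$, so $\varrho\|\xi_2\|_2\le C\varrho^2$. In either case, $\|\xi_2\|_2\le C\varrho$.

*Random terms.* On these events, both $f_3$ and $f_2+\mathcal C\xi_2$ have $L^2$ norm at most $C\varrho$ and supremum norm at most $C$. Apply (8) with $x=b\kappa_*^2/12$ to the last two terms of (10), conditioning on part 2 for the final term. Each exceeds $x$ in absolute value with probability at most $2\exp(-cn\kappa_*^4/\varrho^2)$. Since $\kappa_*\ge\kappa$, we have $n\kappa_*^4/\varrho^2\ge\Lambda$. ∎

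### C. Completion of the Proofs

**Upper bound in Theorem 3.** Fix a test index, and condition on part 1 and the test sample. If $\|H\|\le5\epsilon/\rho^2$, both candidates have error at most $C\epsilon$ by (6).

Otherwise $\epsilon\le\rho^2M/5\le\rho$, and Lemma 3 gives $\min(\angle v,\angle v')\le\rho$. Apply Lemma 6 to $r(v)$ and to $\iota_0$. Outside its exceptional events, $\frac34\kappa_*^2\le T(\iota_0)\le\frac54\kappa_*^2$, and Lemma 5 leaves three cases.

- If $\angle v\le\rho$, then $T(r(v))\le b\kappa_*^2/2$, and $v$ is selected.
- If $\angle v'\le\rho$ and $\angle v>\rho_0$, then $T(r(v))\ge3b\kappa_*^2$, and $v'$ is selected.
- If $\angle v'\le\rho$ and $\angle v\le\rho_0$, either direction may be selected.

In each case Lemma 4 applies to the selected direction, so the error is at most $C\epsilon$. On the exceptional events it is at most $C$ by (6).

The excess loss of a coefficient vector $\theta$ at this index is at most $M|\theta-\theta_\tau|^2$. Take expectations, use (9), and integrate over the test index. ∎

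**Proof of Proposition 1.** The same argument, without Lemmas 5 and 6, shows that at least one candidate always has error at most $C\epsilon$. Apply (9). ∎

**Proof of Proposition 2.** For the first part, restrict all matrices to $(Y,X_S)$ and estimate the pooled moments from the whole training sample. The proof of Theorem 2 gives (2), and hence (3), with $w_k=\gamma_k/\sigma_k^2$. Since $\sigma_k^2\le\mathsf E_eX_k^2\le M$, we have $|w_k|\ge M^{-2}$.

Let $(-\hat w_k,\hat q_k)$ be the $k$th column of $\hat K$. Estimate the test coefficients by $(\hat q_k-\hat\Sigma_\tau^{-1}\iota_k)/\hat w_k$, or by zero if $\hat w_k=0$. Project this on the centered ball of radius $M$, which contains the true coefficients. If $\epsilon\le M^{-4}/2$, then $|\hat w_k|\ge M^{-2}/2$ and the error is at most $C\epsilon$. Otherwise it is at most $2M\le C\epsilon$. Now apply (9), whose proof uses only Assumption 1.

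For the second part, let $Y\sim\mathcal N(0,u)$ in training environment $u\in\{1,2\}$. Let $X_1$ and $X_2$ equal $Y$ plus independent standard normal noises. These laws factor along $X_1\to Y\to X_2$ with $X_2$ not intervened. They also factor along $X_2\to Y\to X_1$ with $X_1$ not intervened. Environment 1 is the training law of Example 2. Attach the two test environments of that example, where the two excess losses sum to at least $4/3$. ∎

**Remark 2.** Suppose that $d$, $L$ and $\kappa$ are fixed, and that only $\sup_e\mathsf E_e|Z|^4<\infty$ replaces the sub-Gaussian condition. On regular cells, $\mathsf E\|\Xi_u\|_F^2\le C\sum_i\pi_i(u)^2\le CJ/n'$. This gives (9). With Markov's inequality applied to $\|\xi_j\|_2^2$ in (10), it also gives Lemma 6 with probability bound $C/n$. The excess loss is thus still $O(1/n+a_m)$, with a constant depending on the fixed quantities.

## Appendix D. Proof of the Lower Bound in Theorem 3

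It suffices to prove each of the three terms separately.

### A. A Family of Models

Let the indices be uniformly distributed. Put $p=d-2$ and $W=(X_3,\dots,X_d)\sim\mathcal N(0,I_p)$. Extend Example 2 to
$$Y=\pm X_1/2+(\alpha+\beta)^\top W+\varepsilon_Y,\qquad X_2=Y-\beta^\top W+\varepsilon_2.$$
The sign and $\alpha$ may depend on the environment, while $\beta$ does not. Only the coefficients of $Y$ change, and $g=\iota_2$. The law of $X$ does not depend on $\beta$, and
$$\mathsf E[Y|X]=\frac{\pm X_1+X_2}3+\Big(\frac23\alpha+\beta\Big)^\top W,\qquad\operatorname{Var}(Y|X)=\frac13. \tag{11}$$

In the continuous setting, fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_l(u)=\psi(Ju-l+1)$ for $l\le J$. For $\omega=(\omega_1,\dots,\omega_J)\in\{\pm1\}^{Jp}$, define
$$\alpha_\omega(u)=t\sum_{l=1}^J\psi_l(u)\,\omega_l.$$

If $|\alpha|$ and $|\beta|$ are bounded, then $Z$ is the image of a standard normal vector under a matrix with bounded norm and bounded inverse. Moreover, $\Gamma$ is an affine function of $(\alpha,|\alpha|^2)$ with bounded coefficients. If $t\sqrt p=O(J^{-s})$, then $\alpha_\omega$ and $|\alpha_\omega|^2=t^2p\sum_l\psi_l^2$ have bounded Hölder norms of order $s$. In the constructions below these bounds depend only on $s$, so Assumptions 1 and 2 hold for large $M$.

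For the training environments, use the plus sign and $\alpha=\alpha_\omega$. Take $J=L$ in the continuous setting. In the discrete setting, take $J=\lfloor L/2\rfloor$ and $\psi_l=\mathbf 1_{\{2l-1\}}-\mathbf 1_{\{2l\}}$. Choose $t$ so that $\int|\alpha_\omega|^2d\mu=\kappa^2$. Then $t\sqrt p\asymp\kappa$, which is $O(J^{-s})$ in the continuous setting. Since $\mathsf E_u[YW]=\alpha_\omega(u)+\beta$ and $\int\alpha_\omega\,d\mu=0$, we have $\kappa_*\ge\kappa$.

### B. The Term $e^{-C\Lambda}$

Let $\beta=0$. At test time, use the minus sign and $\alpha=0$. Let $\mathbb P_\to$ be the law of the training sample when $\omega$ is uniform, and let $\mathbb P_\leftarrow$ be its image under the exchange of $X_1$ and $X_2$. Let $\mathbb P_0$ be the training law with $\alpha=0$, which is invariant under this exchange. We claim that
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\to)=\mathrm{KL}(\mathbb P_0\|\mathbb P_\leftarrow)\le C\Lambda. \tag{12}$$

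Define
$$x_i=\sqrt2\,t\,(\psi_l(U_i)W_i)_{l\le J}\in\mathbb R^{Jp},\qquad G=\sum_ix_ix_i^\top,\qquad y=\sum_i\sqrt2\,(Y_i-X_{i1}/2)\,x_i.$$
Under $\mathbb P_0$, given the $x_i$, we have $y\sim\mathcal N(0,G)$. The likelihood ratio is
$$\mathcal L=\frac{d\mathbb P_\to}{d\mathbb P_0}=\mathsf E_\omega\exp\big(y^\top\omega-\tfrac12\omega^\top G\omega\big).$$
Jensen's inequality gives $-\mathsf E_0\log\mathcal L\le\frac12\mathsf E\operatorname{tr}G=n\kappa^2$.

For a second bound, tilt the law of $\omega$ by $e^{y^\top\omega}$. The signs stay independent, with means $\tanh y_j$. Jensen's inequality under the tilted law gives
$$\log\mathcal L\ge\sum_j\log\cosh y_j-\tfrac12\operatorname{tr}G-\tfrac12\sum_{j\ne k}G_{jk}\tanh y_j\tanh y_k.$$

We have $\log\cosh z\ge z^2/2-z^4/12$. Also, $|\mathsf E[\tanh y_j\tanh y_k\mid G]|\le|G_{jk}|$. Indeed, this expectation vanishes at zero covariance. By Gaussian integration by parts, its derivative in the covariance is $\mathsf E[\tanh'y_j\tanh'y_k\mid G]\in[0,1]$. It follows that
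$$-\mathsf E_0\log\mathcal L\le\mathsf E\Big[\tfrac14\sum_jG_{jj}^2+\tfrac12\sum_{j\ne k}G_{jk}^2\Big]\le\tfrac12\mathsf E\|G\|_F^2.$$

Now $\mathsf Ex_ix_i^\top=2\kappa^2I/(Jp)$ and $\mathsf E|x_i|^4\le12t^4p^2\le C\kappa^4$. Since $Jp\asymp dL\le n$,
$$\mathsf E\|G\|_F^2\le Cn\kappa^4+\frac{4n^2\kappa^4}{Jp}\le\frac{Cn^2\kappa^4}{dL}.$$
The two bounds prove (12), because $\min\{n\kappa^2,n^2\kappa^4/(dL)\}\le2\Lambda$.

By the Cauchy–Schwarz and Jensen inequalities,
$$\int\min(d\mathbb P_\to,d\mathbb P_\leftarrow)\ge\frac12\Big(\int\sqrt{d\mathbb P_\to\,d\mathbb P_\leftarrow}\Big)^2\ge\frac12e^{-2\mathrm{KL}(\mathbb P_0\|\mathbb P_\to)}.$$
The test law of $X$ is the same in all these models and their mirrors. By Example 2, the two excess losses of any predictor sum to at least $4/3$. Averaging over the two mixtures gives $\mathcal R^*\ge\frac13e^{-C\Lambda}$.

### C. The Terms $d/n$ and $a_m$

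We use the following standard bound [18, Chapter 2]. Suppose that models indexed by $\omega\in\{\pm1\}^q$ have data laws with pairwise Kullback–Leibler divergences at most $c_0q$, where $c_0$ is a small absolute constant. Suppose also that their losses are nonnegative and satisfy $\mathcal R_\omega(f)+\mathcal R_{\omega'}(f)\ge\chi|\omega-\omega'|^2$ for every $f$. Then the minimax risk is at least a constant times $\chi q$. This follows from the Varshamov–Gilbert and Fano inequalities, or from the two-point method when $q$ is bounded.

Fix one of the training functions $\alpha$ from Part A. Below, $c_1$ is a small absolute constant.

*The term $d/n$.* Let $\beta=\sqrt{c_1/n}\,\omega$ with $\omega\in\{\pm1\}^p$, so that $|\beta|\le1$. At test time, use the plus sign and $\alpha=0$. The laws of $X$ do not depend on $\beta$. By (11), the divergence between two data laws is $\frac32n|\beta-\beta'|^2\le6c_1p$. The two excess losses sum to at least $\frac12|\beta-\beta'|^2$. Hence $\mathcal R^*\ge cd/n$.

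*The term $a_m$.* Let $\beta=0$. At test time, use the plus sign and $\alpha=\alpha_\omega$ with $t^2=c_1J/m$. Take $J=J_m$ in the continuous setting, so that $t\sqrt p=O(J^{-s})$. In the discrete setting, take $J=1$ and $\psi_1\equiv1$.

Given $(U^\tau,X_1,W)$, the variable $X_2$ is normal with mean $X_1/2+\alpha^\top W$ and variance $3/2$. The divergence between two data laws is therefore
$$\frac m3\int|\alpha_\omega-\alpha_{\omega'}|^2d\mu\le\frac43c_1Jp.$$

Put $O=(\alpha_\omega-\alpha_{\omega'})(U^\tau)^\top W$. By (11), the two regression functions differ by $2O/3$. The minimum of the two conditional densities of $X_2$ has integral $2\Phi(-|O|/\sqrt6)$, where $\Phi$ is the standard normal distribution function. Given $U^\tau$, the variable $O$ is centered normal with bounded variance. So for every $f$,
$$\mathcal R_\omega(f)+\mathcal R_{\omega'}(f)\ge\frac49\mathsf E\big[O^2\,\Phi(-|O|/\sqrt6)\big]\ge c\,\mathsf EO^2\ge\frac{c\,t^2}J|\omega-\omega'|^2.$$
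With $q=Jp$, we conclude that $\mathcal R^*\ge cJp/m\ge c\,a_m$. This completes the proof of Theorem 3. ∎
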